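# Convergence Analysis of a Randomized Continuation Method for Strongly Regular Equations with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of solving $T(x)=0$ in $\mathbb R^n$ from a distant starting point $x_0$, without monotonicity. We assume that $T$ is $L$-Lipschitz with a $\kappa$-Lipschitz inverse on a sufficiently large ball. We also assume that a local method, such as Newton's, halves every residual $\|T(x)-y\|\le 2h$. Put $H=\|T(x_0)\|/h$. Continuation reaches the region of local convergence in about $H$ steps, and exhaustive search does so at a cost exponential in $n$.

We prove that, if $\kappa L\le K$, then for every $\varepsilon\in(0,1]$ a randomized method reaches this region with an expected number of evaluations and local steps at most $C(K,\varepsilon)2^{\varepsilon n}H^{\varepsilon}$. For fixed $K$ and $H\le 2^{O(n)}$ the cost is $2^{O(n\log\log n/\log n)}$.

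We also treat Lipschitz mappings that need not be smooth or injective. If, almost everywhere on a sufficiently large ball, $\|DT^{-1}\|\le\kappa$ and $\det DT$ is positive and varies by a factor at most $D$, then $O(n^2K^2D\log K)$ expected evaluations halve the residual, where $K\ge\max\{2,\kappa L\}$.

**Keywords:** Metrically Regular Mappings, Semi-Local Convergence, Continuation, Gauss-Type Methods, Oracle Complexity

## 1. Introduction

Consider the problem of finding $x$ such that
$$0\in T(x). \tag{1}$$
The proximal point method of Martinet [1] and Rockafellar [2] was extended to metrically regular mappings by Aragón Artacho, Dontchev and Geoffroy [3]. Building on [4], Alom, Rashid and Dey [5] gave a semi-local analysis of its general Gauss-type version. There $x_{k+1}=x_k+d_k$, where $d_k$ is, up to a factor $\eta$, a shortest solution of
$$0\in g_k(d)+T(x_k+d), \tag{2}$$
and $g_k$ has a small Lipschitz constant. Their motivation was to obtain a method that is reliable in computation from a given starting point.

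That analysis counts iterations, but (2) is a problem of the same kind as (1). Linearization, as in [6], gives a simpler step that is guaranteed to work only near a solution. We ask how much work it takes to get there.

We treat single-valued equations in $\mathbb R^n$, and reduce a class of inclusions to them in Corollary 1. Put $r_0=\|T(x_0)\|>0$. The assumptions of our main result are as follows.

**(A)** $T:\mathbb B_R(x_0)\to\mathbb R^n$, where $R>5\kappa r_0$, satisfies
$$\kappa^{-1}\|x-x'\|\le\|T(x)-T(x')\|\le L\|x-x'\|.$$
We fix a bound $K\ge\max\{2,\kappa L\}$ for the condition number.

**(B)** A local method of radius $h\in(0,r_0]$ is available. Given $x\in\mathbb B_R(x_0)$ and $\|y\|\le4r_0$ with $\|T(x)-y\|\le2h$, one *local step* returns $x'\in\mathbb B_R(x_0)$ with $\|T(x')-y\|\le\frac12\|T(x)-y\|$.

We call $x$ an *$h$-solution for $y$* if $\|T(x)-y\|\le h$. From an $h$-solution for $0$, local steps converge linearly to the zero of $T$. The *cost* of a method is its number of evaluations of $T$ and local steps.

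Put $H=r_0/h$. For Newton's method and an $M$-Lipschitz derivative, $H$ is of order $1+\kappa^2Mr_0$, essentially the Kantorovich number. The classical way to use (B) is continuation [7].

**Algorithm 1 (Continuation).** The input is $(x,y,r)$ with $\|T(x)-y\|\le r$.

- Step 1. If $r\le h$, return $x$.
- Step 2. Divide the segment from $T(x)$ to $y$ into $\lceil r/h\rceil$ equal parts. Apply one local step for the right end of each part, in order.

This costs about $H$. The bounds for damped Newton and Gauss-Newton methods [8] [9] are also linear in $H$. Exhaustive search costs about $(3K)^n\log H$. We know of no published bound that is subexponential in $n$ when $K$ is an arbitrary fixed number and $H=2^n$.

Lower bounds for methods of Gauss-Newton type are studied in [10]. Exponential lower bounds are known for Brouwer fixed points [11] and for approaching stationary points of Lipschitz functions [12].

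Our method follows a randomly translated segment and skips most of it. It uses integers $N_0,\dots,N_m$, each dividing the next, which are specified in Section 3. A *block of level $k$* is an interval $[(i-1)/N_k,\,i/N_k]\subset[0,1]$.

**Algorithm 2 (Randomized continuation method, RCM).** The input is $(x,y,r)$ with $\|T(x)-y\|\le r$. The output is an $h$-solution for $y$.

- Step 1. If $r\le N_mh$, use Algorithm 1 and stop. Otherwise put $\tau_k=r/N_k$.
- Step 2. Draw $Z$ uniformly from $\mathbb B_{n^4\tau_0}(0)$ and put $y(t)=(1-t)T(x)+ty+Z$. Compute $\mathrm{RCM}(x,y(0),n^5\tau_0)$.
- Step 3. Cross the blocks of level $0$ in order. Crossing a block $I=[t',t'']$ of level $k$ turns an $h$-solution $x_I$ for $y(t')$ into an $h$-solution for $y(t'')$, as follows.
  - (a) If $k=m$, abandon the attempt and return to Step 2.
  - (b) For the right end $t$ of each block of level $k+1$ in $I$, run a *search* from $x_I$. The search, described in Section 3, tries to reduce the residual for $y(t)$ from $2\tau_k$ to $n^5\tau_{k+1}$.
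  - (c) If some search succeeds, let $t^*$ be the largest successful $t$. Refine its result by $\mathrm{RCM}(\cdot,y(t^*),n^5\tau_{k+1})$. If none succeeds, put $t^*=t'$ and keep $x_I$.
  - (d) Cross the blocks of level $k+1$ in $[t^*,t'']$, in order.
- Step 4. Apply $\mathrm{RCM}(\cdot,y,n^5\tau_0)$ to the $h$-solution for $y(1)$ and return the result.

Theorem 1 shows that, under (A) and (B), with $K\le n^{1/20}$ and any $\alpha\in(0,1]$, an $h$-solution for $0$ can be found at expected cost
$$K^{Cn\log(2/\alpha)/\log n}\,H^{\alpha}.$$
For fixed $K$ and $H=2^{\Theta(n)}$ this gives a subexponential bound, whereas both classical bounds are exponential.

The proof rests on a dichotomy. Either the search succeeds, or a local average of $|\det DT|$ increases by a large factor when the scale is refined. The determinant is bounded above and below, so the second case can occur only a few times in succession. When the determinant varies little, a single random walk suffices, and neither (B) nor injectivity is needed (Theorem 2).

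Several ingredients have precedents. Random homotopies appear in [13]. Successive increments on smaller scales were used for bi-Lipschitz mappings by Burago and Kleiner [14] and McMullen [15]. Our random walk estimate is a canonical path argument, as in [16].

The closest works to Theorem 2 concern sampling: from measure-preserving images of convex sets under a curvature condition [17], and from nonconvex sets under isoperimetry and volume growth [18]. The use of a vector field to bound a hitting time follows [19]. What we add is the dichotomy, the recursion that exploits it, and the use of the Piola identity in place of global isoperimetry.

Section 2 collects notation and standard facts. Section 3 contains the convergence analysis. Section 4 gives examples, and Section 5 states what remains open.

## 2. Notations and Preliminary Results

Norms are Euclidean, or the corresponding operator norms. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$. We write $|E|$ for Lebesgue measure, $\omega_n=|\mathbb B_1(0)|$, and $E^\rho=E+\mathbb B_\rho(0)$.

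**Definition 1** ([20]). A mapping $T$ is *metrically regular* at $\bar x$ with constant $\kappa$ if
$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\|y-T(x)\|$$
for all $(x,y)$ near $(\bar x,T(\bar x))$. It is *strongly regular* there if, in addition, $T^{-1}$ has a single-valued localization.

For mappings of $\mathbb R^n$ into itself, metric regularity gives $\|DT(x)^{-1}\|\le\kappa$ at points of differentiability. Assumption (A) is the uniform version of strong regularity for a Lipschitz mapping.

**Lemma 1.** *Suppose (A) holds with $L=1$. Let $\Omega=\operatorname{int}\mathbb B_R(x_0)$, $G=T^{-1}$ and $J=|\det DT|$. Then:*

1. *$\mathbb B_{4r_0}(0)\subset T(\Omega)$.*
2. *If $E^\rho\subset T(\Omega)$, then $G(E)^\rho\subset G(E^\rho)$.*
3. *$K^{-n}\le J\le1$ almost everywhere, and $\int_{G(E)}J=|E|$ for measurable $E\subset T(\Omega)$.*

**Proof.** By invariance of domain, $T(\Omega)$ is open and its boundary is $T(\partial\Omega)$. This boundary has distance at least $R/\kappa>5r_0$ from $T(x_0)$, which gives 1.

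If $x\in G(E)$ and $x'\in\partial\Omega$, then $\|x-x'\|\ge\|T(x)-T(x')\|>\rho$. Thus $\mathbb B_\rho(x)\subset\Omega$, and its image lies in $E^\rho$. This gives 2. Assertion 3 follows from (A) and the area formula. ∎

We use two classical facts. The first is the Piola identity ([21], Section 8.1), which extends to Lipschitz mappings by mollification.

**Lemma 2.** *If $T$ is Lipschitz on an open subset of $\mathbb R^n$ and $\chi$ is a Lipschitz function with compact support in that set, then $\int\langle\operatorname{adj}(DT)e_i,\nabla\chi\rangle=0$ for $i=1,\dots,n$.*

The second is Lévy's concentration inequality [22], applied on each centered sphere, where an odd function has median zero.

**Lemma 3.** *There is an absolute $c>0$ such that, if $\xi$ is uniform on $\mathbb B_S(0)$ and $F$ is odd and $\Lambda$-Lipschitz, then*
$$\mathbb P\{F(\xi)>t\}\le2\exp\big(-cnt^2/(\Lambda S)^2\big)\qquad(t>0).$$

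**Definition 2.** Let $w\ge0$ be integrable and let $\psi$ be a symmetric probability density. From a point $z$ with $w(z)>0$, the *Metropolis chain* draws $u$ from $\psi$ and moves to $z+u$ with probability $\min\{1,w(z+u)/w(z)\}$. Otherwise it stays at $z$.

Its transition operator $Q$ is a self-adjoint contraction on $L^2(w)$, and
$$\langle f,(I-Q)f\rangle_w=\frac12\iint(f(z+u)-f(z))^2\min\{w(z),w(z+u)\}\,\psi(u)\,du\,dz. \tag{3}$$
We write $\Gamma f(z)=\int(f(z+u)-f(z))^2\psi(u)\,du$.

## 3. Convergence Analysis of the RCM

Assume (A). Dividing $T$ and $h$ by $L$, we may suppose that $L=1$ and $\kappa\le K$. We keep the notation of Lemma 1 and put $J=1$ outside $\Omega$.

Let $q=2nK$, so that $2^q\ge2^{n+1}K^n$. For $s>0$, let
$$\phi_s(z)=c_s(1-\|z\|/s)_+^q,$$
where $c_s$ makes $\phi_s$ a probability density. Define two averages of the Jacobian determinant:
$$J_s=\phi_s*J,\qquad a_s=\frac1{\phi_s*(1/J_s)}.$$

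**Lemma 4.** *The functions $J_s$ and $a_s$ take values in $[K^{-n},1]$, and their logarithms are $(4q/s)$-Lipschitz. If $B$ is a ball with $B^{2s}\subset T(\Omega)$, then*
$$\int_{G(B)}a_s\le|B^{2s}|. \tag{4}$$
*If $\beta\ge4qs$, $\|v\|\le\beta$ and $B^{3\beta}\subset T(\Omega)$, then*
$$\int_B\frac{J_\beta(G(y)+v)}{a_s(G(y))}\,dy\le e\,|B^{3\beta}|. \tag{5}$$

**Proof.** The range follows from Lemma 1. The number $J_s(x)^{1/q}$ is the norm of $(1-\|\cdot-x\|/s)_+$ in $L^q(c_sJ)$. Minkowski's inequality gives
$$|J_s(x)^{1/q}-J_s(x')^{1/q}|\le\frac{\|x-x'\|}{s}\,(2c_s\omega_ns^n)^{1/q}.$$
Integration of $\phi_s$ over $\mathbb B_{s/2}(0)$ shows that $c_s\omega_ns^n\le2^{q+n}$. Since $J_s^{1/q}\ge K^{-n/q}$, the function $q^{-1}\log J_s$ is Lipschitz with constant
$$(2/s)(2^{n+1}K^n)^{1/q}\le4/s.$$
Taking reciprocals and convolving both preserve a Lipschitz bound on the logarithm. Hence the bound also holds for $a_s$.

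By Jensen's inequality, $a_s\le\phi_s*\phi_s*J$. Therefore $\int_{G(B)}a_s\le\int_{G(B)^{2s}}J$, and Lemma 1 gives (4).

The left side of (5) equals
$$\int_{G(B)}\int J(x)\,J_\beta(x+v)\,\frac{\phi_s(x-x')}{J_s(x')}\,dx'\,dx.$$
On the support of the integrand, $J_\beta(x+v)\le eJ_\beta(x'+v)$. Integrating first in $x$, we bound the expression by
$$e\int_{G(B)^s}J_\beta(x'+v)\,dx'\le e\int_{G(B)^{3\beta}}J\le e|B^{3\beta}|.\qquad∎$$

We now describe the basic step of the search. Put
$$\theta=n^{1/20},\qquad\mu=n/\theta.$$
Suppose $K\le\theta$, and fix $\Delta\ge0$. Given $r>0$, put
$$b=3\theta^3r,\qquad S=\theta b,\qquad p=e^{-\Delta-4\mu}.$$
Define
$$w_y(z)=\max\{\|T(z)-y\|,\,r/4\}^{-n}$$
for $z\in\Omega$ with $\|T(z)-y\|\le3S$, and $w_y(z)=0$ otherwise.

A *walk from $x$ to $y$* starts at a point drawn from $\phi_{b+\theta r}(\cdot-x)$. It follows the Metropolis chain with weight $w_y$ and steps uniform on $\mathbb B_{r/(4n)}(0)$. It stops with success as soon as $\|T(z)-y\|\le r/2$. Before each move, it stops with failure with probability $p$. Its expected cost is at most $1+1/p$.

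**Algorithm 3 (Halving attempt).** The input is $(x,y,r)$ with $\|T(x)-y\|\le r$.

- Step 1. Draw $\xi$ uniformly from $\mathbb B_S(0)$ and walk from $x$ to $y+\xi$.
- Step 2. If this walk succeeds, walk from its result to $y$. The attempt succeeds if both walks do.

The next lemma is the dichotomy mentioned in the introduction. From now on, "large $n$" means that $n$ exceeds an absolute constant.

**Lemma 5.** *Let $n$ be large, $K\le\theta$, $0<s\le r/n^2$ and $\sigma\ge n^2r$. Let $B$ be a ball of radius $\varrho\ge n\sigma$ with $B^\varrho\subset T(\Omega)$. Then there is a set $E\subset B$, with $|E|\le\exp(-n^{1/6})|B|$, having the following property. If $y\in B\setminus E$ satisfies*
$$a_s(G(y))\le e^\Delta a_\sigma(G(y)), \tag{6}$$
*then, for every $x$ with $\|T(x)-y\|\le r$, Algorithm 3 succeeds with probability at least $e^{-2\mu}/32$.*

**Proof.** By Lemma 1, all points of the domain used below lie in $\Omega$. We repeatedly use the bound $|B^{j\sigma}|\le e^j|B|$.

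*Step 1: an energy bound.* For $y\in B^S$, let $v_y(z)$ be the success probability of a walk to $y$ whose chain starts at $z$. Then $v_y=1$ where $\|T(z)-y\|\le r/2$, and $v_y=(1-p)Qv_y$ elsewhere.

Put $f=1-v_y$. Wherever $f\ne0$, we have $(I-Q)f=pQv_y\le p$. Hence $\langle f,(I-Q)f\rangle_{w_y}\le p\int w_y$.

Let $U_y=\{z:\|T(z)-y\|\le2S\}$. If $z\in U_y$ and $\|u\|\le r/(4n)$, then $w_y(z+u)\ge w_y(z)/e$. By (3),
$$\int_{U_y}(\Gamma v_y)\,w_y\le2ep\int w_y. \tag{7}$$

On a distance $4KS$, the function $\log a_\sigma$ varies by at most $16qKS/\sigma\le96\theta^6/n\le1$. Also,
$$\int_{\|v\|\le3S}\max\{\|v\|,r/4\}^{-n}dv=\omega_n\big(1+n\log(12S/r)\big).$$
Fubini's theorem and (4) now give, for large $n$,
$$\int_{B^S}a_\sigma(G(y))\int w_y(z)\,dz\,dy
\le e\,\omega_n\big(1+n\log(12S/r)\big)\int_{G(B^{4S})}a_\sigma
\le n^2\omega_n|B|. \tag{8}$$

*Step 2: paths to the target.* Let $Y,\xi,\zeta$ be independent, with $Y$ uniform on $B$, $\xi$ uniform on $\mathbb B_S(0)$, and $\zeta$ of density $\phi_b$. Let $(Y_1,Y_2)$ be either $(Y,Y+\xi)$ or $(Y+\xi,Y)$. Let $\mathcal G$ be the event that $Y$ satisfies (6). We claim that, for both choices,
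$$\mathbb P\big\{\mathcal G,\ v_{Y_2}(G(Y_1)+\zeta)\le\tfrac12\big\}\le\exp(-2n^{1/6}). \tag{9}$$

Put $t_0=r/(4S)$ and consider the path
$$X_t=G\big(Y_2+t(Y_1-Y_2)\big)+t\zeta,\qquad t_0\le t\le1.$$
It satisfies $\|T(X_t)-Y_2\|\le t(S+b)$. Thus it lies in $U_{Y_2}$, and $v_{Y_2}(X_{t_0})=1$.

Divide $[t_0,1]$ into $n^3$ equal parts. The speed of the path is at most $KS+b\le6\theta^5r$. So consecutive division points $X,X'$ on it are at distance at most $r/(8n^2)$. The balls of radius $r/(4n)$ about them share at least half their volume. Averaging over the intersection gives, for $v=v_{Y_2}$,
$$(v(X)-v(X'))^2\le4\big(\Gamma v(X)+\Gamma v(X')\big).$$
On the event in (9), $v$ changes by at least $1/2$ along the path. Hence some division point $t$ satisfies
$$\Gamma v_{Y_2}(X_t)\ge1/(32n^6). \tag{10}$$

Fix a division point $t$, and put $\beta=tb$, so that $\beta\ge r/(4\theta)$. We estimate the probability that both $\mathcal G$ and (10) hold.

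*Step 3: the averaged Jacobian along the path.* We have $X_t=G(Y+t'\xi)+t\zeta$, where $t'$ is $t$ or $1-t$. Put $Y'=Y+t'\xi/2$. The density of $(Y',\xi)$ is at most $e$ times the uniform density on $B^S\times\mathbb B_S(0)$.

For fixed $Y'$ and $\zeta$, the function
$$\xi\mapsto\log J_\beta\big(G(Y'+t'\xi/2)+t\zeta\big)-\log J_\beta\big(G(Y'-t'\xi/2)+t\zeta\big)$$
is odd. Its Lipschitz constant times $S$ is at most $4qKS/\beta\le96n\theta^7$. Since $n/\theta^{16}=n^{1/5}$, Lemma 3 gives an absolute $c'>0$ with
$$\mathbb P\{J_\beta(X_t)>e^\mu J_\beta(G(Y)+t\zeta)\}\le2e\exp(-c'n^{1/5}). \tag{11}$$

For large $n$ we have $\beta\ge4qs$. By (5) and Markov's inequality,
$$\mathbb P\{J_\beta(G(Y)+t\zeta)>e^\mu a_s(G(Y))\}\le e^{2-\mu}. \tag{12}$$
If $\mathcal G$ holds and the events in (11) and (12) do not, then
$$J_\beta(X_t)\le e^{\Delta+2\mu+1}a_\sigma(G(Y_2)). \tag{13}$$

*Step 4: proof of (9).* For fixed $y$, the point $G(y+t\xi)$ has density $J/(\omega_n(tS)^n)$ on $G(\mathbb B_{tS}(y))$. The vector $t\zeta$ has density $\phi_\beta$. Their sum therefore has density at most $J_\beta/(\omega_n(tS)^n)$, supported where $\|T(z)-y\|\le tS(1+1/\theta)$. On this set $(tS)^{-n}\le e^\mu w_y(z)$, because $tS\ge r/4$.

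The density of $(Y_2,Y_1-Y_2)$ is at most $\mathbf 1_{B^S}/|B|$ times the uniform density on $\mathbb B_S(0)$. Consequently, the joint density of $(Y_2,X_t)$ at $(y,z)$ is at most
$$\frac{e^\mu}{\omega_n|B|}\,\mathbf 1_{B^S}(y)\,\mathbf 1_{U_y}(z)\,J_\beta(z)\,w_y(z).$$
Together with (7) and (8), this yields
$$\mathbb E\big[\Gamma v_{Y_2}(X_t)\,\mathbf 1_{\{(13)\text{ holds}\}}\big]\le e^{\Delta+3\mu+1}\cdot2ep\cdot n^2=2e^2n^2e^{-\mu}.$$
So (10) and (13) hold together with probability at most $64e^2n^8e^{-\mu}$. Add the bounds (11) and (12), and sum over the $n^3+1$ division points. This proves (9) for large $n$.

*Step 5: conclusion.* Let $E$ consist of those $y\in B$ that satisfy (6) and for which, with at least one choice of $(Y_1,Y_2)$,
$$\mathbb P\{v_{Y_2}(G(Y_1)+\zeta)\le\tfrac12\mid Y=y\}>\tfrac18.$$
By (9), $|E|/|B|\le16\exp(-2n^{1/6})\le\exp(-n^{1/6})$.

Fix $Y=y\notin E$ satisfying (6). By Markov's inequality, with probability at least $1/2$ over $\xi$, both choices satisfy
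$$\mathbb E_\zeta\,v_{Y_2}(G(Y_1)+\zeta)\ge\tfrac14.$$
Each walk of Algorithm 3 is called from a point $x'$ with $\|x'-G(Y_1)\|\le\theta r$, for the corresponding choice. The formula for the kernel gives
$$\phi_{b+\theta r}(z-x')\ge\Big(\frac b{b+\theta r}\Big)^{n+q}\phi_b(z-G(Y_1))\ge e^{-\mu}\phi_b(z-G(Y_1)).$$
For such $\xi$, each walk therefore succeeds with conditional probability at least $e^{-\mu}/4$. The lemma follows. ∎

We can now prove the main result.

**Theorem 1.** *Suppose that (A) and (B) hold and that their constants are known. A randomized method returns, with probability one, a point $x$ with $\|T(x)\|\le h$, at the following expected cost.*

1. *If $K\le n^{1/20}$ and $\alpha\in(0,1]$ is prescribed, the cost is at most*
$$K^{Cn\log(2/\alpha)/\log n}\,H^\alpha, \tag{14}$$
*where $C$ is an absolute constant.*
2. *For prescribed $K\ge2$ and $\varepsilon\in(0,1]$, the cost is at most $C(K,\varepsilon)\,2^{\varepsilon n}H^\varepsilon$ in every dimension.*
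3. *For fixed $K$ and $n\to\infty$, the cost is $2^{O(n\log\log n/\log n)}$ if $\log H=O(n)$, and $2^{o(n)}$ if $\log H\le n^{1+o(1)}$.*

**Proof.** *Step 1: the elementary range.* Suppose $\|T(x)\|\le r\le r_0$. A uniform point of $\mathbb B_{(K+1/2)r}(x)$ lies in $\mathbb B_{r/2}(G(0))$ with probability $(2K+1)^{-n}$. Repeated sampling, discarding points outside $\Omega$, therefore solves the problem at expected cost at most
$$1+(3K)^n\lceil\log_2H\rceil\le4(3K)^nH^\alpha/\alpha. \tag{15}$$

Put $A=\lceil8/\alpha\rceil$. If $n$ is bounded by an absolute constant, or if $A^2>n^{1/7}$, then $\log(2/\alpha)/\log n$ is bounded below by a positive absolute constant. In these cases (15) implies (14). In the remaining case we use Algorithm 2.

*Step 2: the parameters.* Let $m\ge1$ be the largest integer with $A^{m+1}\le n^{1/7}$. Put
$$N_k=n^{A^{k+1}}\quad(0\le k\le m),\qquad\Delta=2+\frac{n\log K}m.$$
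Then
$$\frac{\log n}{21\log A}\le m\le\log n,\qquad\log N_m\le n^{1/7}\log n. \tag{16}$$

The search in Step 3(b) of Algorithm 2 runs through the radii $r'=2\tau_k,\tau_k,\tau_k/2,\dots$ that exceed $n^5\tau_{k+1}$. For each radius it repeats Algorithm 3 from the current point until an attempt succeeds, and continues from the result. The search fails if $\lceil e^{3\mu}\rceil$ attempts fail at one radius.

Call $(x,y,r)$ *admissible* if $\|T(x)-y\|\le r$ and $\mathbb B_{4r}(y)\subset\mathbb B_{4r_0}(0)$. The initial triple $(x_0,0,r_0)$ is admissible.

When Step 1 of Algorithm 2 does not stop, we have $h<\tau_m$. Hence the residuals at the start of searches and recursive calls obey the stated bounds. Every recursive call has radius at most $r/2$ and a target within $2r$ of $y$, so it is again admissible.

*Step 3: an attempt is abandoned with probability at most $1/2$.* Put
$$s_k=n^3\tau_k,\qquad u_k(t)=\log a_{s_k}(G(y(t))).$$
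By Lemma 4, $-n\log K\le u_k\le0$. Moreover, $u_k$ varies by at most $4qK/n^3\le1$ on a block of level $k$.

Fix $k<m$, the right end $t$ of a block of level $k+1$, and a radius $r'$ of the search. The point $y(t)$ is uniform on a ball of radius $n^4\tau_0$. Lemma 5 applies to this ball and to $r'$, with $s=s_{k+1}$ and $\sigma=s_k$. So $y(t)$ is exceptional with probability at most $\exp(-n^{1/6})$.

If $y(t)$ is not exceptional and $u_{k+1}(t)\le u_k(t)+\Delta$, then the search fails at radius $r'$ with probability at most $\exp(-e^\mu/32)$. This holds whatever the current point is.

There are at most $mN_m\log_2(4N_m)$ triples $(k,t,r')$. By (16) and a union bound, the following holds with probability at least $1/2$: every failed search, made from a block of level $k$ for a point $t$, satisfies
$$u_{k+1}(t)>u_k(t)+\Delta. \tag{17}$$

Suppose this is so. A block of level $k+1$ is entered only if the search for its right end has failed. By (17) and induction on $k$, the right end $t$ of every entered block of level $k$ satisfies
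$$u_k(t)\ge-n\log K+k(\Delta-1).$$
For $k=m$ the right side equals $m>0$, which is impossible. Thus no block of level $m$ is entered, and the attempt is completed.

*Step 4: the cost.* Put $\Lambda=e^{\Delta+8\mu}$. Apart from recursive calls, one attempt has expected cost at most
$$1+mN_m\log_2(4N_m)\,\lceil e^{3\mu}\rceil\cdot2(1+1/p)\le\Lambda.$$
We claim that every admissible call has expected cost at most $4\Lambda(r/h)^\alpha$.

If $r\le h$, the cost is zero. If $h<r\le N_mh$, it is at most $N_m+1\le\Lambda$. For larger $r$ we use induction on $\lceil\log_2(r/h)\rceil$.

An attempt makes at most two recursive calls of radius $n^5\tau_0$. It also makes at most one call of radius $n^5\tau_{k+1}$ for each block of level $k<m$. Since $\alpha A\ge8$,
$$\Big(\frac{n^5}{N_0}\Big)^\alpha\le\frac1n,\qquad N_k\Big(\frac{n^5}{N_{k+1}}\Big)^\alpha\le\frac1n.$$
The expected number of attempts is at most two. Hence the expected cost is at most
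$$2\Lambda+\frac{2(m+2)}n\,4\Lambda\Big(\frac rh\Big)^\alpha\le4\Lambda\Big(\frac rh\Big)^\alpha,$$
which proves the claim. By (16), and because $\mu=n^{19/20}$,
$$\log(4\Lambda)\le C\,\frac{n\log K\,\log(2/\alpha)}{\log n}.$$
This proves assertion 1.

For assertion 2, take $\alpha=\varepsilon$. Use (14) when $n$ is large in terms of $K$ and $\varepsilon$, and (15) otherwise. For assertion 3, take $\alpha=n/(\max\{n,\log H\}\log n)$ in (14). ∎

For inclusions, the Gauss-Newton-type step of [6] can serve as the local method.

**Corollary 1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz with an $M$-Lipschitz derivative, $M>0$. Suppose that $(f+F)^{-1}$ is single-valued and $\kappa$-Lipschitz on $\mathbb R^n$. Let $0\ne v_0\in(f+F)(x_0)$ and $\eta\ge1$, and put*
$$K=4\kappa L+2,\qquad H=\max\{1,\,8\eta^2\kappa^2M\|v_0\|\}.$$
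*Then the bounds of Theorem 1 hold for reaching a point from which the Gauss-Newton-type method with parameter $\eta$ converges to the solution of $0\in f(x)+F(x)$. Up to a constant factor, the cost counts evaluations of $f$ and $Df$, resolvents of $F$, and linearized inclusions.*

**Proof.** Let $P=(I+L^{-1}F)^{-1}$ and $T(z)=f(Pz)+L(z-Pz)$. Since $P$ and $I-P$ are nonexpansive, $T$ is $2L$-Lipschitz. We have
$$Pz=(f+F)^{-1}(T(z)),\qquad z=Pz+L^{-1}\big(T(z)-f(Pz)\big).$$
Thus $T^{-1}$ is $(2\kappa+1/L)$-Lipschitz, and (A) holds with the stated $K$. The point $z_0=x_0+L^{-1}(v_0-f(x_0))$ satisfies $T(z_0)=v_0$.

To verify (B), let $x=Pz$ and suppose $\rho=\|T(z)-y\|\le1/(4\eta^2\kappa^2M)$. Put $E(d)=f(x+d)-f(x)-Df(x)d$, so that $\|E(d)\|\le M\|d\|^2/2$. The continuous mapping
$$d\mapsto(f+F)^{-1}(y+E(d))-x$$
sends $\mathbb B_{2\kappa\rho}(0)$ into itself. By Brouwer's theorem it has a fixed point, which solves
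$$y\in f(x)+Df(x)d+F(x+d).$$
Any solution $d$ whose norm is within a factor $\eta$ of the least one therefore has $\|d\|\le2\eta\kappa\rho$.

For such $d$, put $z'=x+d+L^{-1}(y-f(x)-Df(x)d)$. Then $Pz'=x+d$ and
$$\|T(z')-y\|=\|E(d)\|\le2\eta^2\kappa^2M\rho^2\le\rho/2.$$
So (B) holds with $h=\|v_0\|/H$. ∎

When $F=0$, the hypothesis on the inverse follows from Hadamard's theorem [7] if $f$ is metrically regular everywhere with constant $\kappa$. The local step is then Newton's step.

Our second theorem uses neither (A) nor (B).

**Theorem 2.** *Let $r=\|T(x)\|>0$, and let $T:\mathbb B_{9\kappa r}(x)\to\mathbb R^n$ be $L$-Lipschitz. Suppose that, for some $a>0$ and $D\ge1$,*
$$\|DT^{-1}\|\le\kappa,\qquad a\le\det DT\le aD\qquad\text{almost everywhere.} \tag{18}$$
*Let $K\ge\max\{2,\kappa L\}$. Then a randomized method finds $x'\in\mathbb B_{9\kappa r}(x)$ with $\|T(x')\|\le r/2$, using at most $Cn^2K^2D\log K$ evaluations of $T$ in expectation, where $C$ is absolute.*

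*If the hypotheses hold on $\mathbb B_{18\kappa r_0}(x_0)$, every sequence obtained by repeating this step from $x_0$ converges to a zero $x^*$ of $T$, and $\|x_k-x^*\|\le18\kappa r_02^{-k}$.*

**Proof.** Normalize $L=1$, so that $1\le\kappa\le K$. Since $K^{-n}\le\det DT\le1$, we may assume $D\le K^n$. Let $\ell=C_1n\log K$, where $C_1$ is a large absolute constant, and let $\beta=\ell/r\ge16n/r$. On $\mathbb B_{9\kappa r}(x)$ define
$$\Phi(z)=\|T(z)\|+\frac{\|z-x\|}{4\kappa},\qquad w=e^{-\beta\Phi},$$
and put $w=0$ outside this ball. Let
$$U=\{z:\|T(z)\|>r/2,\ \Phi(z)<2r\}\subset\mathbb B_{8\kappa r}(x).$$

*Step 1: a Hardy inequality.* Let $\varphi$ be a $C^1$ function supported in the closure of $U^{1/\beta}$. On this set $\|T\|\ge r/4$. Put $J=\det DT$ and $V=DT^{-1}T/\|T\|$. Almost everywhere on the support, $\|V\|\le\kappa$ and $\langle V,\nabla\Phi\rangle\ge3/4$.

Apply Lemma 2 with $\chi=\varphi^2w\,T_i/\|T\|$ and sum over $i$. We obtain
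$$2\int\varphi\langle V,\nabla\varphi\rangle Jw=\int\Big(\beta\langle V,\nabla\Phi\rangle-\frac{n-1}{\|T\|}\Big)\varphi^2Jw\ge\frac\beta2\int\varphi^2Jw.$$
The Cauchy-Schwarz inequality and (18) give
$$\int\varphi^2w\le\frac{16K^2D}{\beta^2}\int\|\nabla\varphi\|^2w. \tag{19}$$

*Step 2: a spectral bound.* Let $s=1/(\beta\sqrt n)$. Use the Metropolis chain with weight $w$ and
$$\psi(u)=\prod_{i=1}^ns^{-1}\cos^2\!\Big(\frac{\pi u_i}{2s}\Big),\qquad u\in[-s,s]^n.$$
Its steps have length at most $1/\beta$, and $\int\nabla\psi\,\nabla\psi^{\mathsf T}/\psi=(\pi/s)^2I$.

Let $f$ be bounded and vanish outside $U$, and put $\varphi=\psi*f$. By the Cauchy-Schwarz inequality,
$$|\varphi-f|^2\le\Gamma f,\qquad\|\nabla\varphi\|^2\le\pi^2n\beta^2\,\Gamma f.$$
Hence (19) yields $\int f^2w\le320\,nK^2D\int(\Gamma f)w$.

Where $\Gamma f(z)\ne0$, every proposed step satisfies $w(z+u)\ge e^{-2}w(z)$. By (3), the lazy chain $Q'=(I+Q)/2$ satisfies
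$$\langle f,(I-Q')f\rangle_w\ge\gamma\|f\|_w^2,\qquad\gamma=(10^4nK^2D)^{-1}.$$
The operator $\mathbf 1_UQ'\mathbf 1_U$ is positive semidefinite, so its norm is at most $1-\gamma$.

*Step 3: the hitting time.* Start the lazy chain uniformly on $\mathbb B_{r/4}(x)$, where $\Phi\le3r/2$, and run it for $N=\lceil2\ell/\gamma\rceil$ steps. The initial density is at most $e^{3\ell/2}w/|\mathbb B_{r/4}(x)|$. This bound persists, because $w$ is invariant.

By Step 2, the probability that all $N+1$ points lie in $U$ is at most
$$(36\kappa)^ne^{3\ell/2}(1-\gamma)^N\le(36\kappa)^ne^{-\ell/2}.$$
At each time, the probability that $\Phi\ge2r$ is also at most $(36\kappa)^ne^{-\ell/2}$. Thus the chain misses $\{\|T\|\le r/2\}$ with probability at most $(N+2)(36K)^ne^{-\ell/2}$.

Since $D\le K^n$, this probability is at most $1/2$ when $C_1$ is large enough. Restarting after each failure proves the first assertion.

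For the second, $\|T(x_k)\|\le2^{-k}r_0$ and $\|x_{k+1}-x_k\|\le9\kappa r_02^{-k}$. All the required balls therefore lie in $\mathbb B_{18\kappa r_0}(x_0)$, and summing the step lengths gives the estimate. ∎

Theorem 2 can itself be the local method in Theorem 1. Beyond (A), only the determinant then needs to be controlled, and only on small balls.

**Corollary 2.** *Suppose (A) holds with $R\ge25\kappa r_0$. Let $0<h\le r_0$, and suppose that $|\det DT|$ varies almost everywhere by a factor at most $D$ on each ball of radius $18\kappa h$ contained in $\mathbb B_R(x_0)$. Then an $h$-solution for $0$ can be found from values of $T$ alone. The expected cost is at most $Cn^2K^2D\log K$ times the bounds of Theorem 1.*

**Proof.** If $\|y\|\le4r_0$ and $\|T(x)-y\|\le2h$, then $\|x-x_0\|\le7\kappa r_0$. Hence $\mathbb B_{18\kappa h}(x)\subset\mathbb B_R(x_0)$.

The Jacobian determinant of a bi-Lipschitz mapping of a ball has constant sign almost everywhere, because its local degree is constant. After reflecting one target coordinate if necessary, Theorem 2 applied to $T-y$ provides the local step in (B). ∎

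## 4. Examples

The results are asymptotic, so we illustrate them by examples rather than by a numerical run.

**Example 1.** Let $T=(I+F_j)\circ\dots\circ(I+F_1)$, with $j$ fixed. Suppose that each $F_i$ is $\frac12$-Lipschitz with a $2^n$-Lipschitz derivative, and that $\|T(0)\|\le1$. Only $T$ and $DT$ can be evaluated, not the individual factors.

Such a mapping need not be monotone. We have $\kappa L\le3^j$, and Corollary 1 applies with $F=0$ and $H=O(2^n)$. Continuation and exhaustive search have exponential bounds here. Our bound is $2^{O(n\log\log n/\log n)}$.

**Example 2.** Identify $\mathbb R^{2l}$ with $\mathbb C^l$, and let $W$ apply $z\mapsto z^2/|z|$ to each coordinate, with $0\mapsto0$. Let $S_i(u,v)=(u,v+\psi_i(u))$ for $u,v\in\mathbb R^l$, where $\psi_1,\psi_2$ are arbitrary $1$-Lipschitz mappings. For rotations $Q_1,Q_2$ and a vector $y$, put
$$T=S_2\circ Q_2\circ W\circ Q_1\circ S_1-y.$$
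Almost every value has $2^l$ preimages, and $DT$ need not be continuous anywhere. Nevertheless, (18) holds with $L=8$, $\kappa=4$ and $D=1$. By Theorem 2, each halving of the residual takes $O(n^2)$ expected evaluations.

## 5. Conclusions

For Lipschitz strongly regular equations with bounded condition number, any local method satisfying (B) can be made to converge from $x_0$ at an expected preliminary cost $C(K,\varepsilon)2^{\varepsilon n}H^\varepsilon$. Consequently, for fixed $K$ and $c>0$, no lower bound of order $\min\{H,2^n\}^c$ holds uniformly for this class. The result covers strongly regular inclusions $0\in f(x)+F(x)$ under the hypotheses of Corollary 1. Under (18), the cost is polynomial in $n$, $K$ and $D$.

The constants in Theorem 1 are very large, and we do not claim that Algorithm 2 is practical or optimal. We do not know whether the factor $H^\varepsilon$ can be replaced by a power of $\log H$, or whether cost $\exp(n^{1-c})$ is attainable for fixed $K$ and $H=2^n$.
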